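\documentclass[aps,amsfonts]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\pf{\noindent{\it Proof.} }
\def\done{\hfill$\square$\medskip}
\begin{document}

\title{Extreme value distributions in the block model with several blocks and a growing number of mutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We find the limit distribution of the largest fitness among the sequences of length $L$ with $D$ mutations in the block model with any fixed number $B\ge2$ of blocks. Every growth rate of $D$ is covered when the block fitness has a regularly varying tail (at infinity or at a finite endpoint), an exponential tail, or a smooth tail of the type $e^{-f^\delta}$ with $\delta>1$. For smooth tails with $\delta<1$, only a countable set of limiting values of $D/L$ is left out. New laws had been expected in all three extreme value classes when $B=2$ and $D$ is proportional to $L$. Among the cases covered, we show that this happens only for bounded block fitnesses. With three or more blocks, power law tails also give new laws, in narrow windows of $D$. For $\delta>1$ there is a transition to the Gumbel law when $D$ is of order $\ln L$.
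\end{abstract}
\maketitle

%=====================================================================
\section{Introduction}
\label{intro}

After a shift and a change of scale, the maximum of many independent and identically distributed (i.i.d.) random variables can have only three kinds of nondegenerate limit \cite{Resnick}:

1. the Fr\'echet law, for a parent distribution with a power law tail;

2. the Weibull law, for a tail that vanishes as a power at a finite endpoint;

3. the Gumbel law, for tails such as $e^{-f^\delta}$, $\delta>0$.

These laws may or may not survive correlations. The question has been studied for stationary processes \cite{LLR}, sparsely equicorrelated Gaussian fields \cite{HJPQ} and maxima of a symmetric function over all subsets of given size of a sample \cite{SB,LM}. It also arises in the theory of evolution, where the dynamics of an infinite population involves only the fittest sequence at each distance $D$ from the initial one \cite{JK}.

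A standard model of correlated fitnesses is the block model of Perelson and Macken \cite{PM}, in which a sequence of length $L$ consists of $B$ blocks of length $\ell$. Jain, Dasgupta and Das \cite{JDD} calculated the distribution of the largest fitness for exponential block fitnesses when $D=1$, $B=2$ or $\ell=2$, and found non-Gumbel laws. Short blocks were studied further in \cite{SJ}. For long blocks the most general results known to us are those of Jain \cite{Jain}, who considered all three classes of parent distributions when either $D=1$, or $B=2$ and $D$ is odd. For $D>1$, limit laws were obtained there for power law and bounded parents with $D\ll\ell$, and a product formula was given for the exponential parent. Tails $e^{-f^\delta}$ with $\delta\ne1$ were left unsolved. So was the regime $D\propto\ell$, where new laws were expected in all three classes. Later studies of the model concern other quantities, such as adaptive walks, accessible paths and local maxima \cite{SJ2,SK,HSFK}.

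In this article we remove the restrictions on $B$ and on the size and parity of $D$. Table~\ref{tab} lists the results, and Theorems~\ref{tF}--\ref{tS} give the hypotheses and the normalising constants. In particular, for $B=2$ and $D\propto\ell$ the limit is Fr\'echet for power law tails and Gumbel for tails $e^{-f^\delta}$, apart from a countable set of mutation densities when $\delta<1$. A new law does appear for bounded parents.

\begin{table}[h]
\begin{tabular}{lll}
\hline
Parent tail & Number of mutations & Limit law\\
\hline
power law & $D=k\ell/2+O(\sqrt\ell)$, $2\le k\le B-1$\quad & new law (\ref{Z})\\
 & otherwise & Fr\'echet\\
bounded, exponent $\nu$\quad & $D<B$ & parent distribution\\
 & $B\le D\ll L$ & Weibull, exponent $\nu$\\
 & $D/L\to r\in(0,1/2)$ & new law (\ref{W})\\
 & $D/L\to1/2$ & Weibull, exponent $B\nu$\\
$e^{-f^\delta}$, $\delta>1$ & $D<B$ & parent distribution\\
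 & $B\le D\ll\ln\ell$ & combination of at most two Gumbel variables\\
 & $D\propto\ln\ell$ & lattice maximum (\ref{M})\\
 & $D\gg\ln\ell$ & Gumbel\\
$e^{-f}$ & $D$ fixed & finite maximum (\ref{expfix})\\
 & $D\to\infty$ & Gumbel\\
$e^{-f^\delta}$, $\delta<1$ & $D\ll L$ & Gumbel\\
 & $\lim D/L>0$, outside a countable set & Gumbel or randomly shifted Gumbel\\
\hline
\end{tabular}
\caption{Limit laws of the largest fitness for fixed $B\ge2$, $1\le D\le L/2$ and $\ell\to\infty$.}
\label{tab}
\end{table}

Several ideas in the proofs are borrowed. The reduction to the best block with a given number of mutations is that of \cite{JDD,Jain}. Poisson approximation is done by the Chen--Stein method \cite{AGG}, as for the subset maxima in \cite{LM}. In two regimes the plain first moment gives the wrong normalisation, and we correct it by truncating the summands. This device goes back to Bramson \cite{Bramson} and is familiar from random energy models \cite{Kistler}.

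Section~\ref{model} defines the model and collects some tools. The limit laws are stated and proved in Sec.~\ref{laws}, one class of parent distributions at a time. Section~\ref{con} discusses the results and the cases that remain.

%=====================================================================
\section{Block model and its reduction}
\label{model}

A binary sequence of length $L=B\ell$ is cut into $B$ blocks of length $\ell$. The $2^\ell$ block configurations receive i.i.d. nonnegative fitnesses with a continuous distribution function $q$. The fitness of a block does not depend on its position, and the fitness of a sequence is the average over its blocks. We write $S/B$ for the largest fitness among the sequences with $D$ ones, and $f_0$ for the fitness of the block with no ones.

Throughout, $B\ge2$ is fixed, $\ell\to\infty$, and $D$ may depend on $\ell$. By the symmetry between zeros and ones we assume $1\le D\le L/2$. Except in Sec.~\ref{slow} we write
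\be
D=Bc+j,\qquad 0\le j<B .
\ee

Let $m_d$ be the largest fitness among the $s_d=\binom{\ell}{d}$ configurations with $d$ ones. A configuration may be used in several blocks, so
\be
S=\max_{d_1+\dots+d_B=D}\,(m_{d_1}+\dots+m_{d_B}).
\label{S}
\ee
The $m_d$ are independent with distribution functions $q^{s_d}$. Put $H_d=\ln s_d$ and $\Psi(x)=q^{-1}(\exp(-e^{-x}))$, where $q^{-1}$ is the quantile function. We can then realise them as
\be
m_d=\Psi(H_d+G_d).
\label{rep}
\ee
Here and below $G$ and $G_i$, $i\in\mathbb Z$, are independent standard Gumbel variables, $\Pr(G\le x)=\exp(-e^{-x})$. The variables $E_i=e^{-G_i}$ are standard exponentials. We often use $\Pr(|G|>x)\le2e^{-x}$, and the fact that $\max_i(G_i+x_i)$ has the law of $G+\ln\sum_ie^{x_i}$.

We also put $T_d=\sum_{d'\le d}s_{d'}$ and $\theta_d=H_{d+1}-H_d=\ln[(\ell-d)/(d+1)]$. The second difference of $H_d$ is $-\ln(1+1/d)-\ln(1+1/(\ell-d))\le-2/\ell$. This gives the first of the bounds
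\be
H_{d+i}\le H_d+\theta_di-\frac{i(i-1)}{\ell},\qquad d\ln\frac{\ell}{d}\le H_d\le d\ln\frac{e\ell}{d},
\label{Hb}
\ee
and the others are standard.

The symbol $\Rightarrow$ denotes convergence in distribution, ``w.h.p.'' means with probability tending to one, and $C$ denotes constants independent of $\ell$. A positive function $F$ is regularly varying with index $a$ if $F(xt)/F(t)\to x^a$ as $t\to\infty$ for all $x>0$. We use three facts about such functions \cite{BGT}. The convergence is locally uniform in $x$. The inverse of a monotone $F$ with $a\ne0$ is regularly varying with index $1/a$. Finally, for every $\epsilon>0$ Potter's bound $F(t')/F(t)\le2(t'/t)^{a-\epsilon}$ holds for $t\ge t'$ and $t'$ large.

The following form of the Chen--Stein method is used twice.

\begin{lemma}
\label{CS}
Fix $k\ge2$. For each value of a parameter, let $(Y_i)$ be countably many independent variables. Let ${\cal A}_I$ be events indexed by some $k$-element sets $I$, with ${\cal A}_I$ determined by $Y_I=(Y_i)_{i\in I}$. Suppose that $\sum_I\Pr({\cal A}_I)\to\mu<\infty$, and that almost surely
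\be
\sum_{I\supset J}\Pr({\cal A}_I\,|\,Y_J)\le\epsilon\qquad\text{whenever }1\le|J|<k,
\label{overlap}
\ee
with nonrandom $\epsilon\to0$. Then the probability that no ${\cal A}_I$ occurs tends to $e^{-\mu}$.
\end{lemma}

\pf By Theorem 1 of \cite{AGG}, this probability differs from $\exp(-\sum_I\Pr({\cal A}_I))$ by at most
\[
\sum_{I\cap I'\ne\emptyset}\Pr({\cal A}_I)\Pr({\cal A}_{I'})+\sum_{I\cap I'\ne\emptyset,\ I\ne I'}\Pr({\cal A}_I\cap{\cal A}_{I'}).
\]
Averaging (\ref{overlap}) with $|J|=1$ bounds the first sum by $k\epsilon\sum_I\Pr({\cal A}_I)$. In the second sum, condition on $Y_I$ and apply (\ref{overlap}) to $J=I\cap I'$. This gives the bound $2^k\epsilon\sum_I\Pr({\cal A}_I)$. \done

%=====================================================================
\section{Limit distribution of the largest fitness}
\label{laws}

In each of Theorems~\ref{tF}--\ref{tG}, every sequence $D(\ell)$ has a subsequence that falls under one of the listed cases. In this sense the lists are complete.

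%---------------------------------------------------------------------
\subsection{Block fitnesses with a power law tail}
\label{power}

Let $X_1>X_2>\dots$ be the points of a Poisson process with intensity $\gamma x^{-\gamma-1}dx$ on $(0,\infty)$, so that $X_1$ has the Fr\'echet law $\exp(-x^{-\gamma})$. Let $t_1,t_2,\dots$ be standard normal variables, independent of each other and of this process. Put $U(t)=\Psi(\ln t)$ and $x_k=(2D-k\ell)/\sqrt\ell$.

\begin{theorem}
\label{tF}
Let $1-q$ be regularly varying at infinity with index $-\gamma<0$.

(i) If $x_2\to-\infty$, then $S/U(T_D)\Rightarrow X_1$.

(ii) Let $1\le k\le B-1$ and $x_k\to\infty$. If $x_{k+1}\to-\infty$ or $k=B-1$, then $S/U(2^\ell)\Rightarrow kX_1$.

(iii) If $2\le k\le B-1$ and $x_k\to x\in\mathbb R$, then $S/U(2^\ell)$ converges in distribution to
\be
Z_{k,x}=\sup\{X_{p_1}+\dots+X_{p_k}:\ t_{p_1}+\dots+t_{p_k}\le x\},
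\label{Z}
\ee
where indices may be repeated. This law is not of any of the three i.i.d. types.
\end{theorem}

\pf (i) The variable $m^*=\max_{d\le D}m_d$ is the maximum of $T_D$ i.i.d. variables, so $m^*/U(T_D)\Rightarrow X_1$. At most one block has more than $D/2$ mutations, and therefore
\[
m^*\le S\le m^*+(B-1)\max_{d\le D/2}m_d .
\]
The last maximum exceeds $\epsilon U(T_D)$ with probability at most $(\epsilon^{-\gamma}+o(1))T_{\lfloor D/2\rfloor}/T_D$. If $D\ge\ell/2$, this tends to zero by the central limit theorem, because $x_2\to-\infty$. If $D<\ell/2$, the formula $s_{d+1}/s_d=(\ell-d)/(d+1)$ gives $T_{\lfloor D/2\rfloor}\le2s_{\lfloor D/2\rfloor}=o(s_D)$.

(ii), (iii) Fix $K$. The $K+1$ largest of all block fitnesses, divided by $U(2^\ell)$, converge jointly to $X_1,\dots,X_{K+1}$ \cite{Resnick}. The configurations that carry them form a uniform sample without replacement, independent of the values. Their mutation numbers $d^{(p)}$ thus satisfy $(2d^{(p)}-\ell)/\sqrt\ell\Rightarrow t_p$ jointly. Let $S_K$ be the value of $S$ when all but the $K$ largest block fitnesses are set to zero. Then $S-S_K$ lies between zero and $B$ times the $(K+1)$th largest fitness. Since $X_{K+1}\to0$ as $K\to\infty$, it is enough to find the limit of $S_K$.

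A list $p_1,\dots,p_{k'}$ of these $K$ configurations can be completed to a sequence with $D$ mutations exactly when
\[
0\le D-\sum_bd^{(p_b)}\le(B-k')\ell .
\]
For $k'=B$ this is an equality. Its probability tends to zero, since $\sum_bt_{p_b}$ has a continuous law. For $k'<B$ the second inequality holds w.h.p., and the first reads $\sum_b(2d^{(p_b)}-\ell)/\sqrt\ell\le x_{k'}$.

In case (ii), w.h.p. the allowed lists are precisely those of length at most $k$, which gives $kX_1$. In case (iii), all lists shorter than $k$ are allowed, no longer list is allowed, and lists of length $k$ obey the constraint in (\ref{Z}) in the limit. Letting $K\to\infty$ gives $\max\{(k-1)X_1,Z_{k,x}\}$. This equals $Z_{k,x}$ because $\inf_pt_p=-\infty$.

To see that the law is new, let $Z'=\max_p(k-{\bf 1}_{\{t_p>x/k\}})X_p$. This is a multiple of a Fr\'echet variable, and $Z'\le Z_{k,x}\le Z'+X_2$. As $\Pr(X_2>y)=O(y^{-2\gamma})$, the variables $Z_{k,x}$ and $Z'$ have asymptotically equal tails. Both have lower endpoint zero. If $Z_{k,x}$ were of an i.i.d. type, it would therefore have the law of $Z'$, and so equal $Z'$ almost surely. But $Z_{k,x}>Z'$ when $t_1>x/k$ and $(k-1)X_1>kX_2$. \done

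%---------------------------------------------------------------------
\subsection{Bounded block fitnesses}
\label{bounded}

Suppose that the upper endpoint of $q$ is $1$ and that $\Lambda(y)=-\ln q(1-y)$ is regularly varying as $y\downarrow0$ with index $\nu>0$. An example is the density $\nu(1-f)^{\nu-1}$. The function $V(t)=1-\Psi(\ln t)$ is then regularly varying with index $-1/\nu$, and $\Lambda(V(t))=1/t$.

\begin{theorem}
\label{tW}
Under this assumption the following hold.

(i) If $D<B$ is fixed, then $S\Rightarrow D+(B-D)f_0$.

(ii) Let $D\ge B$ and $D/L\to r<1/2$, with $j$ fixed, and put $\rho=r/(1-r)$. For $r=0$ we have $(B-S)/V(s_c)\Rightarrow(B-j)E_0^{1/\nu}$. For $r>0$,
\be
\frac{B-S}{V(s_c)}\Rightarrow W=\min_{i_1+\dots+i_B=j}\ \sum_{b=1}^B(\rho^{i_b}E_{i_b})^{1/\nu},
\label{W}
\ee
where $i_b\in\mathbb Z$, and $-W$ is not of any of the three i.i.d. types.

(iii) Let $D/L\to1/2$ and $\theta=\theta_c$. Put $\tau=\infty$ if $\theta\sqrt\ell$ is bounded, and $\tau=\ln(1/\theta)/(B\theta)$ if $\theta\sqrt\ell\to\infty$. Define $N$ and $y_\ell$ by
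\be
N=\sum_{\substack{c-\tau\le d_1<\dots<d_B\\ d_1+\dots+d_B=D}}s_{d_1}\cdots s_{d_B},\qquad
N\Lambda(y_\ell)^B=\frac{\Gamma(1+B\nu)}{\Gamma(1+\nu)^B}.
\label{N}
\ee
Then $\Pr(B-S>zy_\ell)\to\exp(-z^{B\nu})$ for every $z>0$.
\end{theorem}

\pf Put $Y_d=1-m_d=V(s_d/E_d)$. Then $\Pr(Y_d>y)=e^{-s_d\Lambda(y)}$, and $B-S$ is the minimum of $\sum_bY_{d_b}$ over the tuples in (\ref{S}).

(i) At least $B-D$ blocks have no mutation. Hence $(B-D)Y_0\le B-S\le(B-D)Y_0+DY_1$, and $Y_1\to0$ in probability.

(ii) Write $d_b=c+i_b$. The balanced tuple, with all $i_b\in\{0,1\}$, shows that $(B-S)/V(s_c)$ is bounded in probability. Since $s_{c-1}/s_c\to\rho$ and $H_d$ is concave, for fixed $x>0$ and $K\ge0$ we have
\[
\Pr\Big(\min_{d<c-K}Y_d\le xV(s_c)\Big)\le T_{c-K-1}\Lambda(xV(s_c))\le\frac{x^\nu\rho^{K+1}}{1-\rho}+o(1).
\]
Thus, with an error that vanishes as $K\to\infty$, we may keep only the tuples with all $i_b\ge-K$. There are finitely many of them. For $\rho>0$, the joint convergence $Y_{c+i}/V(s_c)\Rightarrow(\rho^iE_i)^{1/\nu}$ now gives (\ref{W}). For $\rho=0$ we can take $K=0$. Every remaining tuple has at least $B-j$ indices equal to zero, and $Y_{c+1}/V(s_c)\to0$ in probability. This gives the stated limit.

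If $-W$ were of an i.i.d. type, then $\Pr(W>y)=\exp(-C_0y^{\nu'})$ for some $C_0,\nu'>0$, because $W$ has lower endpoint zero. Every tuple contains an index $i\le0$. Using this for the lower bound and the balanced tuple for the upper bound, we get
\[
e^{-y^\nu/(1-\rho)}\le\Pr(W>y)\le2e^{-(y/B)^\nu},
\]
so $\nu'=\nu$. Now let $y\to0$. The probability that some nonconstant tuple has sum at most $y$ is bounded by $y^\nu\rho^{K+1}/(1-\rho)+C_Ky^{2\nu}$ for every $K$, and so is $o(y^\nu)$. For $j\ne0$ all tuples are nonconstant, which contradicts $C_0>0$. For $j=0$ we get $C_0=B^{-\nu}$, so $W$ has the law of $BE_0^{1/\nu}$. This is impossible, since $W\le BE_0^{1/\nu}$ and the inequality is strict with positive probability.

(iii) Here $\theta\to0$. Put $n=\min(\sqrt\ell,\tau)$, so that $n\to\infty$. We define $\theta'$ and $\zeta$ separately in the two cases.

Case a. If $\theta\sqrt\ell$ is bounded, let $\theta'=0$ and $\zeta=n^{-1/B}$. We read $\theta'\tau$ as zero.

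Case b. If $\theta\sqrt\ell\to\infty$, let $\theta'=\theta$ and $\zeta=(\theta n)^{-1/B}$.

In both cases $\zeta=e^{\theta'\tau}n^{-1/B}\to0$. With $p_i=s_{c+i}\Lambda(y_\ell)$, the bound (\ref{Hb}) gives
\be
p_i\le Cp_0\,e^{\theta'i-i^2/(2\ell)} .
\label{pi}
\ee
Call $(i_1,\dots,i_B)$ admissible if its sum is $j$ and all $i_b\ge-\tau$. Its entries then lie in $[-\tau,\,j+(B-1)\tau]$, and the sum of $e^{-i^2/(2\ell)}$ over this range is at most $Cn$. Hence $N\le Cs_c^Bn^{B-1}$. A matching lower bound comes from the tuples with $|i_b|\le n$, because $H_{c+i}=H_c+\theta i+O(1)$ there. It follows that $p_0$ is of order $n^{-(B-1)/B}$.

Any $k$ entries of an admissible tuple add up to at most $j+(B-k)\tau$. Consider a family of such $k$-tuples, $1\le k<B$, in which the first $k-1$ entries determine the last. By (\ref{pi}), the sum over this family satisfies
\be
\sum p_{i_1}\cdots p_{i_k}\le Cp_0^k\,e^{\theta'(B-k)\tau}n^{k-1}\le C\zeta^{B-k}\to0 .
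\label{key}
\ee

Fix $z$ and call $i$ good if $Y_{c+i}\le zy_\ell$. This has probability at most $Cp_i$, and a tuple with $\sum_bY_{c+i_b}\le zy_\ell$ has only good entries. In Case b, the probability that some $i<-\tau$ is good is at most $Cp_0e^{-\theta\tau}/\theta\le C\zeta^{B-1}$. So only admissible tuples matter. An admissible tuple with a repeated entry has $k<B$ distinct values. Once their multiplicities are fixed, $k-1$ of them determine the last. By (\ref{key}), w.h.p. no such tuple has only good entries.

We are left with the events ${\cal A}_I=\{\sum_{i\in I}Y_{c+i}\le zy_\ell\}$ for admissible sets $I$ of $B$ distinct indices. Condition (\ref{overlap}) follows from (\ref{key}) with $k=B-|J|$. The case $k=1$ of (\ref{key}) shows that $p_i\to0$ uniformly over the entries of admissible tuples. Consequently $i$ is good with probability $(1+o(1))z^\nu p_i$. Conditionally on this, the distribution function of $Y_{c+i}/(zy_\ell)$ tends to $v^\nu$ on $[0,1]$, uniformly in $i$. Dirichlet's integral then gives, uniformly in $I$,
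\[
\Pr({\cal A}_I)=(1+o(1))\,z^{B\nu}\frac{\Gamma(1+\nu)^B}{\Gamma(1+B\nu)}\prod_{i\in I}p_i .
\]
By (\ref{N}) the sum over $I$ tends to $z^{B\nu}$, and Lemma~\ref{CS} completes the proof. \done

%---------------------------------------------------------------------
\subsection{Block fitnesses decaying exponentially or faster}
\label{fast}

For $\alpha>0$, $\alpha\ne1$, we say that $q$ is of {\it type $\alpha$} if, for large $x$, the function $\Psi$ is twice continuously differentiable with $\Psi'>0$, and
\be
x\Psi''(x)/\Psi'(x)\to\alpha-1\qquad(x\to\infty).
\label{type}
\ee
Then $\Psi'$ and $\Psi$ are regularly varying with indices $\alpha-1$ and $\alpha$, and $x\Psi'(x)/\Psi(x)\to\alpha$. Type $1$ means $1-q(f)\sim e^{-f}$, which implies $\Psi(x)-x\to0$. The density $\delta f^{\delta-1}e^{-f^\delta}$ is of type $1/\delta$, and the half-normal density is of type $1/2$.

For $0<d<\ell$ put
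\be
g_d=\Psi(H_d),\qquad a_d=\Psi'(H_d),\qquad \kappa_d=\frac1d+\frac1{\ell-d}+(1-\alpha)\frac{\theta_d^2}{H_d},
\ee
except that $g_d=H_d$ and $a_d=1$ for type $1$. The first two are the location and scale of $m_d$. The third measures the curvature of $g_d$ in units of $a_d$.

We shall compare (\ref{S}) with the lattice maximum
\be
M_{k,j}(\kappa,\theta)=\max\Big\{\sum_{b=1}^k(G_{i_b}-v_{i_b})-\theta l:\ i_1+\dots+i_k+l=j\Big\},\qquad v_i=\frac{\kappa\,i(i-1)}{2},
\label{M}
\ee
taken over integers $i_b$ and $l\ge0$. Here $\kappa,\theta\in(0,\infty]$. The value $\theta=\infty$ forces $l=0$, and $\kappa=\infty$ forces $i_b\in\{0,1\}$. Finite $\theta$ is needed only in Sec.~\ref{slow}.

\begin{lemma}
\label{lat}
Fix $k\ge1$, $j$ and $\theta$, and let $\kappa=n^{-2}\to0$. Then $M_{k,j}(\kappa,\theta)-t_k^*(\kappa,\theta)\Rightarrow G$, where
\be
t^*_k(\kappa,\theta)=\ln\frac{(\sqrt{2\pi}\,n\ln n)^{k-1}}{\sqrt k\;k!\,(k-1)!\,(1-e^{-\theta})} .
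\label{tstar}
\ee
\end{lemma}

\pf For $k=1$ the maximum has the law of $G+\ln\sum_le^{-v_{j-l}-\theta l}$, and the claim follows. Let $k\ge2$. Put $\lambda=\ln n$, fix $z$ and $K$, and define
\[
y_i=\lambda+K-(G_i-v_i),\qquad y_*=k(\lambda+K)-t_k^*-z=\lambda-(k-1)\ln\lambda+O(1).
\]
The maximum exceeds $t^*_k+z$ exactly when some tuple satisfies
\be
y_{i_1}+\dots+y_{i_k}<y_*-\theta l .
\label{exc}
\ee
Since $\sum_ie^{-v_i}\le3n$ for large $n$, all $y_i$ are nonnegative with probability at least $1-3e^{-K}$. We therefore count only those tuples which satisfy (\ref{exc}) and have all $y_{i_b}\ge0$. Constants may now depend on $K$ and $z$.

The density of $y_i$ is $e^{y-v_i-\lambda-K}\exp(-e^{y-v_i-\lambda-K})$. Dropping the last factor, we get for any set $I$ of $h$ indices and any $x\le y_*$
\be
\Pr\Big(y_i\ge0\ \ \forall i\in I,\ \sum_{i\in I}y_i<x\Big)\le e^{x-h(\lambda+K)}\frac{y_*^{h-1}}{(h-1)!}\prod_{i\in I}e^{-v_i}.
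\label{simplex}
\ee
For $x=y_*-O(1)$ the ratio of the two sides tends to one, uniformly in $I$. Indeed, the dropped factor tends to one on $y\le y_*$, because $y_*-\lambda\to-\infty$.

First consider sets $I$ of $k$ distinct indices with $l=j-\sum_{i\in I}i\ge0$, and let ${\cal A}_I$ be the event that $I$ is counted. For fixed $l$, a Gaussian Riemann sum gives
\[
\sum_I\prod_{i\in I}e^{-v_i}\sim\frac{(\sqrt{2\pi}\,n)^{k-1}}{\sqrt k\,k!},
\]
and this sum is at most $(3n)^{k-1}$ for every $l$. By (\ref{simplex}) and dominated convergence in $l$, we obtain $\sum_I\Pr({\cal A}_I)\to e^{-z}$.

Next fix $J$ and the values $y_J$, and put $h=k-|J|$. The event ${\cal A}_I$ requires the remaining $h$ variables to be nonnegative with sum below $y_*-\theta l$. For each $l$ only $h-1$ of their indices are free. Hence the sum in (\ref{overlap}) is at most
\[
Cn^{h-1}n^{-h}e^{y_*}\lambda^{h-1}\le C\lambda^{h-k}\to0 .
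\]
By Lemma~\ref{CS}, the probability that no ${\cal A}_I$ occurs tends to $\exp(-e^{-z})$.

Finally consider tuples in which $h$ indices occur once and $h'\ge1$ indices occur at least twice, with given multiplicities. For given $l$ there are $h+h'-1$ free indices. The mean number of such tuples that are counted is thus at most $Cn^{-1}\int e^{\sum y}\,dy$, where the integral is over $h+h'$ nonnegative variables subject to (\ref{exc}). If $h\ge1$, integrate first over the variables that occur once. Each repeated variable is left with a factor at most $e^{-y}$, so the integral is at most $Ce^{y_*-\theta l}\lambda^{h-1}$. If $h=0$, then $\sum y\le(y_*-\theta l)/2$ and the integral is at most $Ce^{(y_*-\theta l)/2}\lambda^{h'}$. After summing over $l$, the two means are $O(\lambda^{h-k})$ and $O(n^{-1/2}\lambda^{h'})$. Both tend to zero. Letting $K\to\infty$ proves the lemma. \done

\begin{theorem}
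\label{tG}
Let $q$ be of type $\alpha\le1$. For $D\ge B$ put $A=(B-j)g_c+jg_{c+1}$.

(i) Let $D$ be fixed. If $\alpha<1$, then $S-Dg_1\Rightarrow(B-D)f_0$ for $D<B$, and
\[
(S-A)/a_c\Rightarrow(B-j)G_0+j(1+1/c)^{\alpha-1}G_1\qquad\text{for }D\ge B.
\]
If $\alpha=1$, then with $\hat G_0=f_0$ and $\hat G_d=G_d-\ln d!$ for $d\ge1$,
\be
S-D\ln\ell\Rightarrow\max_{d_1+\dots+d_B=D}(\hat G_{d_1}+\dots+\hat G_{d_B}).
\label{expfix}
\ee

(ii) Let $\alpha<1$, $D\to\infty$ and $D/\ln\ell\to x\in[0,\infty)$, with $j$ fixed. Then
\[
(S-A)/a_c\Rightarrow M_{B,j}\big((1-\alpha)B/x,\ \infty\big).
\]
For $x=0$ the limit is $(B-j)G_0+jG_1$.

(iii) If $\alpha<1$ and $D/\ln\ell\to\infty$, or if $\alpha=1$ and $D\to\infty$, then
\[
(S-A)/a_c-t^*_B(\kappa_c,\infty)\Rightarrow G .
\]
\end{theorem}

\pf (i) For fixed $d\ge1$ we have $H_d=d\ln\ell-\ln d!+o(1)$ and $(m_d-g_d)/a_d\to G_d$. This gives (\ref{expfix}). For $\alpha<1$ we have $m_d/\Psi(\ln\ell)\to d^\alpha$, which is strictly concave in $d$. So w.h.p. the balanced tuple is optimal and $S=(B-j)m_c+jm_{c+1}$. The claims follow since $a_1\to0$, and $a_{c+1}/a_c\to(1+1/c)^{\alpha-1}$ for $c\ge1$.

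(ii), (iii) Now $c\to\infty$. Write $\theta=\theta_c$ and $\kappa=\kappa_c$. By (\ref{Hb}) we have $\theta^2/H_c\le(\ln\ell)/c$, with asymptotic equality when $c=O(\ln\ell)$. Thus $\kappa\to(1-\alpha)B/x$ in (ii), and $\kappa\to0$ in (iii).

For $\alpha=1$ we may calculate with $\Psi(x)=x$. Indeed, w.h.p. $H_d+G_d\ge\frac12\ln\ell$ for all $0<d<\ell$, so this changes these $m_d$ by a uniform $o(1)$. It changes $m_0$ and $m_\ell$ by amounts bounded in probability, which the estimate (\ref{outer}) below absorbs.

Define
\[
\hat m_i=[m_{c+i}-g_c-i(g_{c+1}-g_c)]/a_c .
\]
Then $(S-A)/a_c$ is the maximum of $\sum_b\hat m_{i_b}$ subject to $\sum_bi_b=j$. Extend $H$ to real arguments by the gamma function, and put $g(d)=\Psi(H(d))$ and $n_0=\lfloor c^{2/3}\rfloor$.

Case a. Let $|i|\le n_0$. Uniformly for real $d$ with $|d-c|\le n_0$,
\[
-H''(d)\sim\frac1c+\frac1{\ell-c},\qquad H'(d)=\theta+O(c^{-1/3}),\qquad \frac{H(d)}{H_c}=1+O(c^{-1/3}).
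\]
The last estimate uses $H_c\ge c\max(\theta,\ln2)$. Since $g''=\Psi'(H)H''+\Psi''(H)H'^2$, it follows from (\ref{type}) that $g''=-(1+o(1))a_c\kappa$ in this range. The error formula for linear interpolation gives
\[
g_{c+i}-g_c-i(g_{c+1}-g_c)=-(1+o(1))a_cv_i .
\]
Moreover, w.h.p. $|G_{c+i}|\le2\ln c$ for all these $i$. At the arguments concerned $\Psi'=a_c(1+O(c^{-1/3}))$, so $m_{c+i}-g_{c+i}=a_c(G_{c+i}+o(1))$. For every $\epsilon\in(0,1/2)$ we therefore have w.h.p.
\be
|\hat m_i-(G_{c+i}-v_i)|\le\epsilon(1+v_i),\qquad|i|\le n_0 .
\label{inner}
\ee

Case b. Let $|i|>n_0$. The function $\Delta(d)=H_c+\theta(d-c)-H(d)$ is convex, vanishes at $c$ and $c+1$, and exceeds $c^{1/3}/3$ at $c\pm n_0$. Hence $\Delta(c+i)\ge|i|c^{-1/3}/3$. A union bound shows that w.h.p. $G_{c+i}\le\Delta(c+i)/2$ for all these $i$. On this event $m_{c+i}\le\tilde g(c+i)$, where $\tilde g=\Psi(H+\Delta/2)$.

The function $H+\Delta/2$ is concave and tends to infinity uniformly on $[0,\ell]$. As $\Psi$ is eventually increasing and concave, $\tilde g$ is concave. It agrees with $g$ at $c$ and $c+1$, and $\tilde g''\le-a_c/(3c)$ for $|d-c|\le n_0$. So at $c\pm n_0$ it lies at least $(\frac16-o(1))a_cc^{1/3}$ below the line through these two points. By concavity the same holds further out. Thus w.h.p.
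\be
\hat m_i\le-c^{1/3}/7,\qquad|i|>n_0 .
\label{outer}
\ee

By (\ref{inner}) and (\ref{outer}), w.h.p. a tuple containing an index with $|i|>n_0$ is worse than the balanced one. The same is true in (\ref{M}) with curvature $(1\pm\epsilon)\kappa$, because $v_i\ge i(i-1)/(2c)$. Building (\ref{M}) from the variables $G_{c+i}$, we conclude that w.h.p.
\[
M_{B,j}((1+\epsilon)\kappa,\infty)-B\epsilon\ \le\ \frac{S-A}{a_c}\ \le\ M_{B,j}((1-\epsilon)\kappa,\infty)+B\epsilon .
\]
Almost surely $G_i=O(\ln|i|)$ as $|i|\to\infty$. Hence only finitely many tuples compete in (\ref{M}) when $\kappa$ is bounded away from zero, and $M_{B,j}(\kappa,\infty)$ is continuous in $\kappa\in(0,\infty]$. Letting $\epsilon\to0$ proves (ii). For (iii), apply Lemma~\ref{lat} to each of the finitely many values of $j$, and note that the factors $1\pm\epsilon$ change $t_B^*$ by $O(\epsilon)$. \done

For exponential block fitnesses, Stirling's formula turns (iii) into
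\be
S-\ln\binom LD-(B-1)\ln\frac{\ln D}{2}+\ln[B!\,(B-1)!]\Rightarrow G .
\label{expG}
\ee
The non-Gumbel laws of \cite{JDD,Jain} are therefore a feature of bounded $D$. They disappear as soon as $D$ diverges, however slowly.

%---------------------------------------------------------------------
\subsection{Block fitnesses with a stretched exponential tail}
\label{slow}

Let $q$ be of type $\alpha>1$ and let $D/\ell\to R\in[0,B/2]$. Now $g_d$ is not concave, and the fittest sequence need not share its mutations equally among the blocks. Put $h(r)=-r\ln r-(1-r)\ln(1-r)$ and $\phi=h^\alpha$. The shares are decided by the problem
\be
F(R)=\max\{\phi(r_1)+\dots+\phi(r_B):\ r_b\in[0,1],\ r_1+\dots+r_B=R\}.
\label{var}
\ee

\begin{lemma}
\label{phases}
There is a countable set ${\cal E}\subset(0,B/2)$, depending only on $\alpha$ and $B$, with the following property. For $R\in(0,B/2]\setminus{\cal E}$ the maximiser of (\ref{var}) is unique up to order, and has one of two forms.

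Pure: $k\ge1$ coordinates equal $r=R/k$ and the others vanish. Here $r<1/2$ if $k<B$, and $\phi''(r)<0$ if $k\ge2$.

Mixed: $k\ge1$ coordinates equal $r<1/2$, one equals $r'\in(0,r)$, and the others vanish. Here $0<k\phi''(r')<-\phi''(r)$.
\end{lemma}

\pf On $(0,1/2)$ the sign of $\phi''$ is that of $\alpha-1-\chi$, where
\[
\chi=-\frac{hh''}{h'^2}=\frac{1+\rho}{\ln(1/\rho)}+\frac{(1+\rho)^2\ln(1+\rho)}{\rho\,\ln^2\rho},\qquad\rho=\frac r{1-r}.
\]
This function increases strictly from $0$ to $\infty$. Hence there is an $r_*$ such that $\phi''>0$ on $(0,r_*)$ and $\phi''<0$ on $(r_*,1/2]$. Also $\phi'(0)=\phi'(1/2)=0$.

For $R=B/2$ all coordinates equal $1/2$. Put the other multiples of $1/2$, and the multiples of $r_*$, that lie in $(0,B/2)$ into $\cal E$. For the remaining $R$ we use the usual exchange argument. No coordinate exceeds $1/2$, since a transfer to a coordinate below $1/2$ would increase the sum. Some coordinate then lies in $(0,1/2)$, and a transfer to it rules out the value $1/2$ as well. So the nonzero coordinates have a common slope $\phi'=\mu>0$. By strict convexity at most one of them is below $r_*$. The equation $\phi'=\mu$ has at most two roots $r'(\mu)\le r_*\le r(\mu)$, so the maximiser is pure or mixed. The numbers $\mu$ and $R$ determine it up to order.

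Suppose that two maximisers have slopes $\mu_1<\mu_2$. Varying one coordinate gives $F(R+t)\ge F(R)+\mu_it+o(t)$ for $i=1,2$. So $R$ is a strict local minimum of $x\mapsto F(x)-\mu x$ for any rational $\mu\in(\mu_1,\mu_2)$. A real function has at most countably many strict local minima, and we add all such $R$ to $\cal E$.

A pure maximiser with $k\ge2$ now has $r>r_*$. A mixed one has $r'<r_*<r$, and the second order condition gives $\phi''(r)+k\phi''(r')\le0$. In the case of equality, $R$ is a critical value of the analytic function $kr(\mu)+r'(\mu)$, whose derivative is $k/\phi''(r)+1/\phi''(r')$. There are at most countably many such values, and we add them to $\cal E$. \done

Given the maximiser, let $\theta=\ln[(1-r)/r]$ if it has a zero coordinate, and $\theta=\infty$ otherwise. In the mixed case define
\be
\beta=\left(\frac{h(r')}{h(r)}\right)^{\alpha-1}<1,\qquad
Q(t_1,\dots,t_k)=-\frac{\phi''(r)\sum_bt_b^2+\phi''(r')(\sum_bt_b)^2}{2\alpha\,h(r)^{\alpha-1}} .
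\ee
The form $Q$ is positive definite by Lemma~\ref{phases}. Let $(t_p,\xi_p)$, $p\ge1$, be the points of a Poisson process with intensity $e^{-\xi}dt\,d\xi$ on $\mathbb R^2$, and put
\be
\Omega=\frac1{1-e^{-\theta/\beta}}\sum_{p_1\le\dots\le p_k}\exp\left[\frac{\xi_{p_1}+\dots+\xi_{p_k}-Q(t_{p_1},\dots,t_{p_k})}{\beta}\right].
\label{Om}
\ee
Sums of this kind describe the frozen phase of the random energy model \cite{Derrida,Kistler}.

\begin{theorem}
\label{tS}
Let $q$ be of type $\alpha>1$ and let $D/\ell\to R\notin{\cal E}$.

(i) If $R=0$, then $(S-g_D)/a_D\Rightarrow G$.

(ii) In the pure case write $D=kc+j$ with $0\le j<k$, and put $A=(k-j)g_c+jg_{c+1}$. Then
\[
(S-A)/a_c-t^*_k(\kappa_c,\theta)\Rightarrow G .
\]
For $k=1$ the centring is $t_1^*=-\ln(1-e^{-\theta})$, whatever the sign of $\kappa_c$.

(iii) In the mixed case let $A=kg_c+g_{c'}$, where the integers $0<c'\le c<\ell$ maximise this expression subject to $kc+c'=D$. Then
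\[
(S-A)/a_c-\tfrac k2\ln\ell\Rightarrow\beta(G+\ln\Omega),
\]
with $G$ independent of $\Omega$. For $k=1$, and hence whenever $B=2$, this limit is a Gumbel law.
\end{theorem}

\pf In (i) we put $c=D$. We first bound the fitness of blocks with few mutations. Suppose that $\limsup c/\ell<1/2$. For every $\epsilon>0$ there is then an $\eta>0$ such that w.h.p.
\be
m_d\le\epsilon\,a_c\theta_c\,d\qquad\text{for }1\le d\le\eta c .
\label{small}
\ee
Indeed, $\sum_{0<d<\ell}1/s_d\to0$, so w.h.p. $G_d\le H_d$ for all $0<d<\ell$. Potter's bound and (\ref{Hb}) give
\[
m_d\le\Psi(2H_d)\le Cg_c\left(\frac{H_d}{H_c}\right)^{(1+\alpha)/2}\le Cg_c\left(\frac dc\ln\frac{ec}{d}\right)^{(1+\alpha)/2}.
\]
As $g_c\le Ca_cH_c\le Ca_c\theta_cc$ and $\alpha>1$, this proves (\ref{small}). Also $m_0/a_c\to0$, since $a_c\to\infty$.

(i) By (\ref{Hb}), $H_d=d\ln(\ell/D)+O(D)$ for $d\le D$. Moreover $\max_{d\le D}|G_d|/H_D\to0$ in probability. Thus $m_d/g_D-(d/D)^\alpha\to0$ in probability, uniformly in $d\le D$. By strict convexity, w.h.p. an optimal tuple has an entry $D-l$ with $l\le\eta D$.

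Since $\theta_D\to\infty$, w.h.p. $G_{D-l}\le\theta_Dl/4$ for all $l\ge1$. We also have $H_{D-l}\le H_D-\theta_Dl$ and $\theta_Dl\le\eta H_D$. For small $\eta$ and $1\le l\le\eta D$ it follows that $m_{D-l}\le g_D-a_D\theta_Dl/2$. By (\ref{small}) with $\epsilon=1/4$, the value of such a tuple is at most $g_D-a_D\theta_D/4+Bm_0$. So w.h.p. $l=0$ and $S=m_D+(B-1)m_0$, which proves (i).

(ii), (iii) We have $H_d=\ell h(d/\ell)+O(\ln\ell)$, and w.h.p. $|G_d|\le2\ln\ell$ for all $0\le d\le\ell$. Hence $m_d/\Psi(\ell)-\phi(d/\ell)\to0$ in probability, uniformly in $d$. By Lemma~\ref{phases}, for any $\eta>0$, w.h.p. an optimal tuple lies within $\eta\ell$ of $\ell$ times the maximiser, up to order. Likewise $c/\ell\to r$, and $c'/\ell\to r'$ in the mixed case. We write the entries of the tuple as $c+i_1,\dots,c+i_k$, together with $c'+i'$ in the mixed case, and let $l$ be the sum of the remaining entries. If the maximiser has no zero coordinate, then $l=0$.

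Given $\epsilon>0$, take $\eta\le\epsilon$ small. By (\ref{small}), the remaining blocks contribute between $0$ and $C\epsilon a_c(1+l)$. For $d=c$ or $d=c'$ and $|i|\le2\eta\ell$, Taylor's formula and (\ref{type}) give w.h.p.
\be
\left|\frac{m_{d+i}-g_d-ig'(d)}{a_c}-\frac{a_d}{a_c}G_{d+i}-\frac{\phi''(d/\ell)}{2\alpha h(r)^{\alpha-1}}\frac{i^2}{\ell}\right|\le\epsilon\left(1+\frac{i^2}\ell\right).
\label{taylor}
\ee
Here $g=\Psi(H)$ is extended to real arguments as before. The variation of $\Psi'$ in the random term contributes $O((|i|+\ln\ell)\ln\ell/\ell)$, which is $o(1+i^2/\ell)$. Note also that $g'(c)/a_c=H'(c)\to\ln[(1-r)/r]$.

Case a. In the pure case $\sum_bi_b=j-l$ and $A=kg_c+jg'(c)+o(a_c)$. Moreover $\ell\kappa_c\to-\phi''(r)/(\alpha h(r)^{\alpha-1})$. For $k\ge2$ this limit is positive, and summing (\ref{taylor}) shows that w.h.p.
\[
M_{k,j}((1+C\epsilon)\kappa_c,\theta+C\epsilon)-C\epsilon\ \le\ \frac{S-A}{a_c}\ \le\ M_{k,j}((1-C\epsilon)\kappa_c,\theta-C\epsilon)+C\epsilon .
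\]
For the lower bound we use that the maximum on the left is w.h.p. attained with $|i_b|,l=O(\ell^{2/3})$, and we place the $l$ mutations in one of the remaining blocks. Lemma~\ref{lat} and $\epsilon\to0$ give (ii). For $k=1$ we have $i_1=-l$, so the quadratic terms are $O(\eta l)$. The same bounds then hold with $\max_l[G_{c-l}-(\theta\pm C\epsilon)l]$ in place of $M_{k,j}$, and (ii) follows again.

Case b. In the mixed case $i'=-l-\sum_bi_b$. Comparing $c$ with $c\pm1$ in the definition of $A$ gives $g'(c)-g'(c')=O(a_c/\ell)$. Also $i'^2=(\sum_bi_b)^2+O(\eta\ell l)$. Put $n=\sqrt\ell$ and $\beta_\ell=a_{c'}/a_c$, so that $\beta_\ell\to\beta$. Subtract $A$ from the value of the tuple, divide by $a_c$, and subtract $k\ln n$. By (\ref{taylor}) the result is
\be
\beta_\ell G_{c'+i'}+u(i,l),\qquad u(i,l)=\sum_{b=1}^k(G_{c+i_b}-\ln n)-Q(i_1/n,\dots,i_k/n)-\theta l,
\label{mix}
\ee
up to an error of at most $C\epsilon(1+l+\sum_bi_b^2/n^2)$. This error can be absorbed in an additive constant $C\epsilon$ and in changes of order $\epsilon$ in $Q$ and $\theta$. It is thus enough to find the limit of the maximum of (\ref{mix}) for any permutation symmetric positive definite $Q$ and any $\theta>0$, and to check that the limit is continuous in them.

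The ranges around $c$ and $c'$ are disjoint for small $\eta$. Conditionally on the variables $G_{c+i}$, the maximum of (\ref{mix}) therefore has the law of $\beta_\ell(G+\ln\Omega_\ell)$, where
\[
\Omega_\ell=\sum_{i'}\ \max_{\sum_bi_b+l=-i'}e^{u(i,l)/\beta_\ell}.
\]
We show that $\Omega_\ell\Rightarrow\Omega$. Fix $K$, and call $i$ retained if $|i|\le Kn$ and $G_{c+i}-\ln n\ge-K$. The retained points $(i/n,G_{c+i}-\ln n)$ converge in distribution to the Poisson points with $|t_p|\le K$ and $\xi_p\ge-K$ \cite{Resnick}. Different multisets of the $t_p$ almost surely have different sums. So w.h.p. the pairs formed by a multiset of $k$ retained indices and a number $l\le K$ all give different $i'$. The part of $\Omega_\ell$ built from these pairs therefore converges to the corresponding part of (\ref{Om}), with the prefactor replaced by $\sum_{l\le K}e^{-\theta l/\beta}$.

To bound the rest, choose $\sigma>0$ with $Q(t)\ge\sigma\sum_bt_b^2$, and put $x_i=G_{c+i}-\ln n-\sigma i^2/n^2$. Let $\Sigma=\sum_ie^{x_i/\beta_\ell}$, and let $\Sigma'$ be the same sum over the indices that are not retained. The omitted terms add up to at most $C(\Sigma'\Sigma^{k-1}+e^{-\theta K/\beta_\ell}\Sigma^k)$. The density of $x_i$ is at most $n^{-1}e^{-\sigma i^2/n^2}e^{-x}$. Since $\beta<1$, it follows that for all $x$
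\[
\Pr(\max_ix_i>x)\le Ce^{-x},\qquad
\big\langle e^{x_i/\beta_\ell}{\bf 1}_{\{x_i\le x\}}\big\rangle\le Cn^{-1}e^{-\sigma i^2/n^2}e^{(1/\beta_\ell-1)x},
\]
where the brackets denote the mean. Hence $\Sigma$ is bounded in probability. An index that is not retained has $|i|>Kn$ or $x_i<-K$, so $\Sigma'\to0$ in probability as $K\to\infty$, uniformly for large $\ell$. The same estimates for the Poisson process show that $\Omega<\infty$. By dominated convergence they also show that $\Omega$ is continuous in $Q$ and $\theta$. This proves the convergence in (iii).

For $k=1$, the limit has up to a shift the law of $\max_p(\xi_p-Q(t_p)+\beta G_p)$. These points form a Poisson process with intensity $C_0e^{-x}dx$, where $C_0=\Gamma(1-\beta)\int e^{-Q(t)}dt<\infty$. Their maximum is a Gumbel variable. \done

%=====================================================================
\section{Conclusions}
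\label{con}

We have found the limit laws of the largest fitness in the block model for any fixed number of blocks and for the three usual classes of parent distributions, under the tail conditions stated in Sec.~\ref{laws}. The limit laws for the maximum derived in \cite{Jain} for power law, bounded and $e^{-f^\delta}$ parents appear as the special cases $D=1$, or $B=2$ with $D$ odd and small.

The outcome depends on how the fittest sequence distributes its mutations. With a power law tail it repeats the best available block as often as the constraint allows. This gives the Fr\'echet law except where the allowed number of copies changes, which cannot happen with two blocks. With bounded fitnesses and $0<\lim D/L<1/2$, a bounded number of nearly equal shares compete, and the limit is a new law that depends on $D$ modulo $B$. When $D/L\to1/2$ the number of competitors diverges, and the Weibull law returns with its exponent multiplied by $B$. For tails $e^{-f^\delta}$ with $\delta>1$, the number of competitors diverges once $D\gg\ln\ell$, and the limit is then Gumbel. The correlations remain visible in its location, as in the iterated logarithm of (\ref{tstar}).

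The classification leaves one gap. For $\delta<1$ we have not treated the countable set $\cal E$, which contains the densities where (\ref{var}) has several maximisers or a degenerate one. We expect the limit there to depend on how $D/\ell$ approaches $R$. We have also not considered lower order statistics, or a number of blocks that grows with the sequence length.

%=====================================================================
\end{document}
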